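# Finding Every Tree: Exact Topology Identifiability for Jump Independent Loss Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowden and Veitch proved that a multicast tree with dependent sibling links can be recovered from receiver losses if the model is jump independent and also "agreeable". We drop agreeability, keeping their standing assumption that every link loss pattern has positive probability. Given exact receiver statistics, our algorithm describes all topologies on which a jump independent model could have produced them. It does so from one randomly reweighted matrix of shared transmissions. A local condition is necessary and sufficient for its canonical tree to be the true one, and a second output extends the previously known identifiable class to a maximal one. For trees of degree at most $\Delta$, marginals of order $\Delta$ suffice and can be necessary. We also bound the number of independent probes needed under a margin condition.

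## Index Terms

Network tomography, multicast trees, spatial dependence, identifiability, modular decomposition.

## I. INTRODUCTION

In multicast loss tomography a source sends probes down an unknown tree, and each of $m$ receivers records which probes arrive. Receivers with a long common path tend to lose the same probes. When links lose packets independently, this is enough to recover the tree [2], [3].

Bowden and Veitch [1] relaxed independence by introducing *Jump Independent* (JI) models, in which the links leaving a node may have an arbitrary joint distribution. Their main theorem [1, Theorem 4] states that, with infinite data, their algorithm SLTD2 recovers the tree of every *Agreeable* JI (AJI) model. Agreeability places two conditions on the shared transmissions of sibling pairs. At each node these must be all equal or all different, and no value at a node may recur at a descendant.

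Some restriction is needed for unique recovery, since a star can explain any receiver distribution [1]. This leaves two questions. What does the receiver distribution determine about the topology of an arbitrary JI model? How far can the AJI class be enlarged? We answer both, assuming as in [1] that every link loss pattern has positive probability.

Our first contribution is an algorithm, *Tilted Loss Topology Discovery* (TLTD), which applies to every JI model. From exact statistics it computes a labelled tree $T^*$ that encodes precisely the JI topologies compatible with the observations. The answer can depend on interactions of any order among the receivers. Nevertheless, after a random reweighting of the probes, it can be read from a single $m\times m$ matrix in $O(m^2\log m)$ operations.

Our second contribution is an exact recovery criterion. The tree $T^*$ is the true topology if and only if the model is *reduced*, a condition on single nodes and on parent–child pairs. A second output $T^\circ$ is correct on all AJI models. Each output defines an identifiable class to which no further model, JI or otherwise, can be added. The class defined by $T^\circ$ strictly contains the largest identifiable class in [1].

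Our third contribution concerns the data required. For degrees at most $\Delta$, marginals of order $\Delta$ determine $T^*$, and those of order $\Delta-1$ need not. Suppose next that the recovery criterion holds at a fixed order $r$ with a small margin $\gamma$, and that passage probabilities up to that order are at least $q\le 2^{-r}$. Then $\Theta(\log m/(q\gamma^2))$ independent probes are necessary and sufficient in the worst case. Taking $r=2$ gives a finite data method for AJI models, which [1] left to future work.

Section II gives motivation and earlier work, and Section III fixes notation. Section IV characterizes the compatible topologies, Section V introduces the reweighting, and Section VI proves the local criterion. The algorithm and the main theorem are in Section VII. Section VIII makes comparisons and determines the order of marginals required, Section IX treats finite data, and Section X concludes.

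## II. MOTIVATION AND RELATIONSHIP TO PREVIOUS WORK

### A. Structured Dependence

The AJI class already has full dimension within the JI class [1], so the gain here is not one of dimension. What agreeability excludes is dependence with structure. Suppose that some ports of a router share a buffer, while several other pairs of ports are independent. The independent pairs all have the same shared transmission and the coupled pairs have a different one, so the node violates agreeability throughout this family of models.

The restriction also matters with finite data. Many shared transmissions in a bounded range cannot all be well separated. Our criterion can hold with a margin that does not depend on the degree (Example 1).

### B. Related Work

The closest work is [1], from which we take the model, the notion of topological determinacy, and a factorization of passage probabilities. We know of no later enlargement of its identifiable classes. Ghita et al. [4] allow correlated links when the topology is known. Smith et al. [5] use higher order cumulants for topology inference with independent links. Cohen [6] identifies a finest tree in a different model, tree tensor networks, under rank, gap and degree assumptions.

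Our combinatorial tool is modular decomposition [7], [8], surveyed in [9]. The external agreement of siblings observed in [1] says, in that language, that the receivers below a node form a module of the shared transmission matrix. The case of one value per node, with adjacent values distinct, corresponds to the symbolic ultrametrics of Böcker and Dress [10].

Related decompositions are classical for reliability systems, utility functions and games [11]–[13]. The derivative condition in Lemma 2 is Leontief's separability criterion [14], and derivatives at generic points are also used to analyse read-once formulas [15]. What we add is the equivalence between these decompositions and JI models, and its consequences for inference.

## III. NOTATION: TREES AND LOSS MODELS

A tree $T$ has a root $0$ with one child, a set $R$ of $m\ge2$ receivers, and *internal* nodes with at least two children each. Write $c(v)$ for the children of $v$, and call $|c(v)|$ its degree. The *clade* $R(v)$ is the set of receivers at or below $v$, and $R(D)=\bigcup_{v\in D}R(v)$. A *transversal* of an internal node consists of one receiver from each of its child clades.

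Two sets *overlap* if they intersect and neither contains the other. We identify a tree with its clades. Trees are thus the overlap-free families of nonempty subsets of $R$ that contain $R$ and all singletons.

The binary variable $Z_v$ indicates whether the link into $v$ would pass a probe, and $X_v$ is the product of these variables along the path to $v$, with $X_0=1$. A *model* is a pair $M=(T,f_{\mathbf Z})$. **Throughout, every pattern of $\mathbf Z$ has positive probability.** The receiver distribution $f_R$ is then positive on $\{0,1\}^R$. A class of models is *topologically determinate* if any two members with the same $f_R$ have the same tree.

For $U\subseteq R$, and for nodes $i,j$, put
$$p(U)=\Pr(X_i=1\text{ for all }i\in U),\qquad S_{ij}=\frac{\Pr(X_i=1)\Pr(X_j=1)}{\Pr(X_i=X_j=1)}.$$
These are the *passage probabilities* and the *shared transmissions*.

A model is JI if, for each non-receiver $v$ and given $X_v=1$, the vector $\mathbf Z_{c(v)}$ is independent of the vector of all $X_u$ with $u$ not a descendant of $v$. A JI model is AJI if it meets the two conditions stated in Section I. The class $\mathcal M_{\rm AJIE}$ consists of the models that share both tree and receiver distribution with an AJI model.

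For internal $v$ and $D\subseteq c(v)$ define
$$\kappa_v(D)=\frac{\Pr(X_u=1\text{ for all }u\in D)}{\prod_{u\in D}\Pr(X_u=1)}.$$
This equals $1$ when $|D|\le1$, and $1/S_{ij}$ when $D=\{i,j\}$.

Let $D_v(U)$ be the set of children of $v$ whose clades meet $U$. For a JI model, [1, Proposition 4] states that $p(U)$ is the product of $\Pr(\mathbf X_{D_v(U)}=\mathbf 1\mid X_v=1)$ over all non-receivers $v$. The probabilities of reaching internal nodes telescope, so this can be written as
$$p(U)=\prod_{i\in U}p(\{i\})\prod_{v\text{ internal}}\kappa_v(D_v(U)).\tag{1}$$

We abbreviate $U\cup\{k\}$ to $U+k$. Logarithms are natural.

## IV. MODULES AND COMPATIBLE TOPOLOGIES

**Definition 1** (Tests and modules). Let $\varphi$ be a positive function on the subsets of a finite set $E$, and let $\emptyset\ne C\subseteq E$. A *test* of $C$ is a triple $(A,A',B)$ with $A,A'$ nonempty subsets of $C$ and $B\subseteq E\setminus C$. Its *order* is $\max(|A\cup B|,|A'\cup B|)$, and its *defect* is
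$$\left|\log\frac{\varphi(A\cup B)}{\varphi(A)}-\log\frac{\varphi(A'\cup B)}{\varphi(A')}\right|.$$
For $2\le r\le\infty$, the set $C$ is an *$r$-module* of $\varphi$ if all its tests of order at most $r$ have zero defect. A *module* is an $\infty$-module. Unless another function is named, $\varphi=p$.

In particular, $C$ is a 2-module exactly when $S_{ik}=S_{jk}$ for all $i,j\in C$ and $k\in R\setminus C$.

**Lemma 1** (Locality). *Let $v$ be an internal node of a JI model.*

*(i) Replacing children of $v$ by their representatives in a transversal turns a test for $\kappa_v$ into a test for $p$ with the same order and defect.*

*(ii) For nonempty $D\subseteq c(v)$, the set $R(D)$ is an $r$-module if and only if $D$ is an $r$-module of $\kappa_v$. In particular, every clade is a module.*

*Proof.* If $U$ is a subset of a transversal of $v$, then (1) reads $p(U)=\kappa_v(D_v(U))\prod_{i\in U}p(\{i\})$. The singleton factors cancel in a defect. This proves (i) and the forward direction of (ii).

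Conversely, take a test $(A,A',B)$ of $R(D)$ and expand $p(A\cup B)/p(A)$ by (1). Nodes below $v$ whose clades lie in $R(D)$ contribute $1$. Proper ancestors of $v$, and nodes whose clades avoid $R(D)$, contribute factors that do not depend on $A$. Only $v$ remains. The defect therefore equals that of $(D_v(A),D_v(A'),D_v(B))$ for $\kappa_v$, which is a test of $D$ of no larger order. ∎

We will use the multilinear polynomial
$$F(x)=\mathbb E\prod_{i\in R}(1+x_iX_i)=\sum_{U\subseteq R}p(U)x^U,\qquad x^U=\prod_{i\in U}x_i .$$
Fix $C$, and put $y=x_{R\setminus C}$ and $g(x_C)=\sum_{\emptyset\ne A\subseteq C}p(A)x^A$. Comparing coefficients shows that $C$ is a module if and only if
$$F(x)=h_0(y)+g(x_C)h(y)\tag{2}$$
for some polynomials $h_0,h$.

Call a tree *compatible* with a distribution $f$ if some JI model on that tree has $f_R=f$.

**Theorem 1** (Compatible topologies). *A tree $T$ is compatible with a positive distribution $f$ on $\{0,1\}^R$ if and only if all its clades are modules.*

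*Proof.* Necessity is in Lemma 1. For sufficiency, let $\mathbf X_R$ have law $f$. Put $Y_0=1$ and $Y_v=\max_{i\in R(v)}X_i$ for $v\ne0$.

Substitute $x_i=z_i-1$ in (2), with $C=R(v)$. The coefficient of $z^{A\cup B}$ is the probability that exactly $A\cup B$ receives the probe. For nonempty $A\subseteq C$ and $B\subseteq R\setminus C$, it is a function of $A$ times a function of $B$. Hence, for $v\ne0$,
$$\mathbf X_{R(v)}\text{ and }\mathbf X_{R\setminus R(v)}\text{ are independent given }Y_v=1.\tag{3}$$

Let $G_v$ be the probability generating function (pgf) of $\mathbf X_{R(v)}$ given $Y_v=1$. For non-receivers, let $\Phi_v$ be the pgf of $\mathbf Y_{c(v)}$ given $Y_v=1$. Apply (3) to each child $u$ of $v$. Given $\mathbf Y_{c(v)}$, the vectors $\mathbf X_{R(u)}$ with $Y_u=1$ are then independent with pgfs $G_u$. Thus
$$G_v=\Phi_v\big((G_u)_{u\in c(v)}\big).$$

Because $f$ is positive, both coefficients of $\Phi_0$ are positive. For internal $v$, all coefficients of the multilinear polynomial $\Phi_v$ are positive except the constant term, which is zero. To obtain a positive model we move a little loss down the tree.

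Set $\theta_v=1$ at the root and at the receivers. We will choose $\theta_v\in(0,1)$ at internal nodes, and define
$$\Psi_v(z)=1-\theta_v+\theta_v\,\Phi_v\!\left(\Big(\frac{z_u-1+\theta_u}{\theta_u}\Big)_{u\in c(v)}\right).$$
The choices are made from the root downwards. Once $\theta_v$ is fixed, all $2^{|c(v)|}$ coefficients of $\Psi_v$ would be positive if every child had $\theta_u=1$. By continuity they remain positive when the internal children are given values slightly below $1$. Also $\Psi_v(\mathbf 1)=1$, so $\Psi_v$ is the pgf of a positive distribution.

Let the vectors $\mathbf Z_{c(v)}$ be independent with pgfs $\Psi_v$. This model is positive and JI. By induction from the leaves, its pgf for the receivers in $R(v)$, given that the probe reaches $v$, is $1-\theta_v+\theta_vG_v$. At the root this is $G_0$, the pgf of $f$. ∎

## V. TILTED SHARED TRANSMISSION

Theorem 1 involves exponentially many sets and tests. We now compress them into one matrix. Given $x\in[0,1/m]^R$, assign each probe the weight $w=\prod_i(1+x_iX_i)$, which lies in $[1,e]$. For distinct receivers define
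$$S_{ij}(x)=\frac{\mathbb E[wX_i]\,\mathbb E[wX_j]}{\mathbb E[wX_iX_j]}.$$
The ordinary shared transmission matrix is $S(0)$.

A *module of a symmetric matrix* $Q$ is a nonempty set $C$ such that $Q_{ik}=Q_{jk}$ whenever $i,j\in C$ and $k\notin C$. Diagonal entries play no role.

**Lemma 2** (One tilt suffices). *Let $f_R$ be positive. For almost every $x$, the modules of $S(x)$ are exactly the modules of $p$.*

*Proof.* Let subscripts on $F,g,h$ denote partial derivatives. The derivatives $F_i$ and $F_{ij}$, $i\ne j$, are positive on the nonnegative orthant. We have $\mathbb E[wX_i]=(1+x_i)F_i$, and similarly for pairs, so $S_{ij}(x)=F_iF_j/F_{ij}$. Therefore $S_{ik}(x)=S_{jk}(x)$ exactly when
$$P_{ijk}=F_iF_{jk}-F_jF_{ik}$$
vanishes at $x$. Outside a null set, each of these finitely many polynomials vanishes at $x$ only if it is identically zero. It remains to show that $C$ is a module if and only if $P_{ijk}\equiv0$ for all $i,j\in C$ and $k\notin C$.

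If (2) holds, then $F_i=g_ih$ and $F_{ik}=g_ih_k$, so $P_{ijk}\equiv0$.

Conversely, these identities say that $F_j/F_i$ does not depend on $y$. Its value at $y=0$ is $g_j/g_i$. Hence $h:=F_j/g_j$ is the same function for every $j\in C$. By multilinearity, $F_j/g_j$ does not depend on $x_j$. As this holds for each $j\in C$, the function $h$ depends only on $y$. Setting $x_C=0$ shows that it is a polynomial. Finally, all derivatives of $F-gh$ in the variables $x_C$ vanish, which gives (2). ∎

A member of a family of sets is *strong* if it overlaps no other member. We use the following published result.

**Modular decomposition theorem** ([7], [8]; algorithm in [16]). *The strong modules of a symmetric matrix $Q$ are the clades of a tree $\mathcal T(Q)$. Each internal node is of one of two types:*

- ***complete:** every nonempty union of its child clades is a module;*
- ***prime:** it has at least three children, and no union of at least two but not all of its child clades is a module.*

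*Every module is a clade or a union of child clades of a complete node. Once the entries are replaced by integer labels of their distinct values, the tree and its node types can be computed in $O(m^2)$ time.*

For every positive $f_R$, Lemma 2 shows that $\mathcal T(S(x))$ is the same labelled tree for almost every $x$. We call it the *canonical tree* $T^*$.

## VI. REDUCED MODELS

We now determine when the canonical tree is the true tree.

**Definition 2** (Reduced models). Consider a JI model and $2\le r\le\infty$. An internal node $v$ is

- *$r$-flat with value $s_v$* if $\kappa_v(D)=s_v^{1-|D|}$ whenever $1\le|D|\le r$;
- *$r$-prime* if $|c(v)|\ge3$ and no $D$ with $2\le|D|<|c(v)|$ is an $r$-module of $\kappa_v$.

The model is *$r$-reduced* if every internal node is $r$-flat or $r$-prime, and no $r$-flat node has an $r$-flat child with the same value. We omit the prefix when $r=\infty$.

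Every binary node is flat. So is every node whose outgoing links are independent given that the probe reaches it.

An $r$-reduced model has *margin* $\gamma>0$ if two conditions hold. At each $r$-prime node $v$, every $D$ with $2\le|D|<|c(v)|$ has a test for $\kappa_v$ of order at most $r$ and defect at least $\gamma$. For adjacent $r$-flat nodes $u,v$, we have $|\log(s_u/s_v)|\ge\gamma$. Every $r$-reduced model has some positive margin.

Call a set *admissible* if it is a clade or a nonempty union of child clades of an $r$-flat node. The next lemma, proved in the Appendix, shows that the local conditions control every set of receivers.

**Lemma 3** (Local conditions exclude false modules). *In an $r$-reduced model with margin $\gamma$, every admissible set is an $r$-module. Every other nonempty set has a test of order at most $r$ and defect at least $\gamma/2$.*

**Proposition 1** (Recovery criterion). *Let $M$ be a JI model with tree $T$, and let $r\in\{2,\infty\}$. The clades of $T$ are exactly the strong $r$-modules if and only if $M$ is $r$-reduced.*

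*Proof.* Suppose $M$ is $r$-reduced. By Lemma 3 its $r$-modules are the admissible sets, and none of these overlaps a clade. An admissible set that is not a clade has the form $R(D)$, where $D\subset c(v)$, $2\le|D|<|c(v)|$ and $v$ is $r$-flat. It is overlapped by the admissible set $R(\{u,u'\})$, where $u\in D$ and $u'\in c(v)\setminus D$. So the strong $r$-modules are the clades.

Conversely, suppose the clades are the strong $r$-modules. The $r$-modules are the modules of a symmetric matrix: $S(0)$ if $r=2$, and almost any $S(x)$ if $r=\infty$. By the decomposition theorem and Lemma 1, each internal node $v$ either is $r$-prime or has every nonempty subset of $c(v)$ as an $r$-module of $\kappa_v$.

In the second case $\kappa_v(\{i,k\})=\kappa_v(\{j,k\})$ for all distinct children $i,j,k$. Hence $\kappa_v$ has a constant value $1/s$ on pairs. If $i\in D$, $k\notin D$ and $|D|<r$, the test $(D,\{i\},\{k\})$ of $D$ gives $\kappa_v(D+k)=\kappa_v(D)/s$. By induction, $v$ is $r$-flat.

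Finally, suppose that $v$ and a child $u$ are both $r$-flat with value $s$. Contract the link between them, and give the merged node the function $\kappa(D)=s^{1-|D|}$ for $D\ne\emptyset$. Formula (1) still holds for $|U|\le r$, because when $U$ meets $R(u)$,
$$s^{1-|D_v(U)|}\,s^{1-|D_u(U)|}=s^{1-(|D_v(U)|+|D_u(U)|-1)}.$$
The proof of Lemma 1 uses only this formula. It shows that the union of one child clade of $u$ with the clade of a sibling of $u$ is an $r$-module. This set overlaps $R(u)$, a contradiction. ∎

## VII. A TOPOLOGY ALGORITHM FOR ALL JI MODELS

### A. TLTD

---

**ALGORITHM 1: Tilted Loss Topology Discovery (TLTD)**

**Input:** Receivers $R$; exact expectations under $f_R$.

1. Draw $x$ uniformly from $[0,1/m]^R$.
2. Evaluate $S(x)$ and $S(0)$.
3. Compute $T^*=\mathcal T(S(x))$, with its node types, and $\mathcal T(S(0))$.
4. Let $T^\circ$ be the tree formed by the clades common to these two trees.

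**Output:** $T^*$ and $T^\circ$.

---

Steps 3 and 4 take $O(m^2\log m)$ operations, including the sorting of matrix entries.

**Theorem 2** (Correctness of TLTD). *Let $M=(T,f_{\mathbf Z})$ be any JI model. With probability one, the outputs of TLTD depend only on $f_R$ and the following hold.*

*(i) A tree is compatible with $f_R$ if and only if each of its clades is a clade of $T^*$ or a union of child clades of a complete node of $T^*$.*

*(ii) $T^*=T$ if and only if $M$ is reduced.*

*(iii) $\mathcal T(S(0))=T$ if and only if $M$ is 2-reduced, and in that case $T^\circ=T$. Every AJI model is 2-reduced.*

*Proof.* By Lemma 2, almost surely the modules of $S(x)$ are the modules of $p$. Part (i) then follows from Theorem 1 and the decomposition theorem. The equivalences in (ii) and (iii) are Proposition 1.

Suppose $M$ is 2-reduced. Each clade of $T$ is a module by Lemma 1. It overlaps no 2-module, and hence no module, so it is a clade of $T^*$. Therefore $T^\circ=T$.

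Now let $M$ be AJI. A node whose sibling pairs all have the same shared transmission is 2-flat. A node with at least three children whose pairs all have different values is 2-prime. No value recurs at a descendant, so adjacent 2-flat nodes have different values. ∎

Part (i) cannot be sharpened. By Theorem 1, each tree it lists carries a JI model that gives exactly the observed distribution.

### B. Maximal Topologically Determinate Classes

Both outputs are defined for every positive $f_R$. Let $\mathcal M^*$ and $\mathcal M^\circ$ be the classes of all models, JI or not, whose tree equals $T^*$ and $T^\circ$ respectively.

**Corollary 1** (Maximality). *Both classes are topologically determinate, and neither remains so if any other model is added. The class $\mathcal M^*$ contains all reduced models, and $\mathcal M^\circ\supsetneq\mathcal M_{\rm AJIE}$.*

*Proof.* In each class the tree is a function of $f_R$, which gives determinacy. The clades of $T^*$ and $T^\circ$ are modules. By Theorem 1, each class therefore contains a model for every positive receiver distribution. A model outside the class thus shares its $f_R$ with a member that has a different tree. The inclusions follow from Theorem 2, and Example 2 below shows that the last is strict. ∎

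## VIII. COMPARISONS AND THE ROLE OF HIGHER ORDER MARGINALS

### A. Examples

Write $\sigma_i=2X_i-1$.

**Example 1** (Shared buffers). Let $v$ have $d\ge4$ outgoing links $Z_i=b_{i-1}b_ie_i$. Here $b_0,\dots,b_d,e_1,\dots,e_d$ are fair bits, independent of each other and of the rest of the tree. On pairs of children $\kappa_v$ takes two values, and the value for consecutive children is twice the other. No AJI model contains this node. A path graph on $d\ge4$ vertices has only trivial modules, so $v$ is 2-prime. The required defects equal $\log2$ for every $d$.

**Example 2** (A unique topology that SLTD2 misses). For $m=3$ let
$$f_\beta=\tfrac18\big(1+\tfrac14\sigma_1\sigma_2+\beta\sigma_1\sigma_2\sigma_3\big),\qquad\beta\in\{0,\tfrac14\}.$$
The two distributions have the same pairwise marginals, with $S_{12}=4/5$ and $S_{13}=S_{23}=1$. The only possible nontrivial module is $\{1,2\}$.

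For $\beta=0$ this set is a module, and Theorem 1 gives an AJI model on the binary tree with that clade. For $\beta=1/4$ it is not, since
$$\frac{p(\{1,2,3\})}{p(\{1,2\})}=\frac35\ne\frac12=\frac{p(\{1,3\})}{p(\{1\})}.$$
The star is then the only compatible tree, and $T^*$ and $T^\circ$ both equal it. Its shared transmissions are neither all equal nor all different, so its models lie outside $\mathcal M_{\rm AJIE}$. Every pairwise algorithm that is correct on AJI models returns the incompatible binary tree.

**Example 3** (Parity). Let $\Delta\ge2$, $m=\Delta+1$ and $|K|=\Delta$, and put $f_K=2^{-m}(1+\frac12\prod_{i\in K}\sigma_i)$. Then
$$p(U)=2^{-|U|}\big(1+\tfrac12\mathbf 1_{K\subseteq U}\big),$$
so $K$ is a module. Any other set $C$ with $2\le|C|<m$ fails the test $(C\cap K,\ C\setminus\{i\},\ K\setminus C)$, where $i\in C\cap K$. The compatible trees are therefore the star and the tree $T_K=T^*$ whose only nontrivial clade is $K$.

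For $\Delta\ge3$ all shared transmissions between receivers equal $1$. The JI models on the star are then AJI, while those on $T_K$ are reduced. No topologically determinate class can therefore contain all AJI models and all reduced models. This is why TLTD has two outputs.

### B. The Order Required

**Theorem 3** (Order $\Delta$ is exactly what is needed). *In a JI model with degrees at most $\Delta$, every $\Delta$-module is a module. The marginals of order at most $\Delta$ therefore determine $T^*$ and all compatible trees. For every $\Delta\ge2$, those of order at most $\Delta-1$ do not suffice in general.*

*Proof.* Let $T$ be the true tree. By Theorem 1 there is a JI model $M^*$ on $T^*$ with the same $f_R$, and by Proposition 1 it is reduced.

Let $U$ be a transversal of a prime node of $M^*$. By Lemma 3, a module containing two members of $U$ contains all of $U$. Consider the lowest node of $T$ whose clade contains $U$. Its child clades are modules, so each contains at most one member of $U$. Hence $|U|\le\Delta$.

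All tests at prime nodes of $M^*$ thus have order at most $\Delta$. So $M^*$ is $\Delta$-reduced, with the same admissible sets as for $r=\infty$. By Lemma 3 these sets are both the $\Delta$-modules and the modules.

For the last claim, use Example 3. The tree $T_K$ is the only compatible tree with degrees at most $\Delta$, but the marginals of order at most $\Delta-1$ do not depend on $K$. ∎

Without a degree bound, reading passage probabilities one at a time is exponentially more costly than the $O(m^2)$ expectations used by TLTD.

**Proposition 2.** *Let $m\ge4$. A deterministic algorithm that computes $T^*$ for all JI models by querying values $p(U)$ makes at least $2^m-2m-2$ queries in the worst case.*

*Proof.* Under the uniform distribution every nonempty set is a module, and $T^*$ is a star. Suppose that on this input some $K$ with $2\le|K|\le m-2$ is not queried. For each $W\subseteq K$, add $2^{-m-1}(-1)^{|K\setminus W|}$ to the probability that exactly $W$ receives the probe.

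The new distribution is positive, so it arises from a JI model on the star. Among the passage probabilities only $p(K)$ has changed, so the algorithm still returns a star. However, $R\setminus K$ is a nontrivial module, while $K$ fails the test $(K,\{i\},\{k\})$ for $i\in K$, $k\notin K$. The canonical tree is thus neither a prime star nor a complete star. ∎

## IX. FINITE DATA

Assume now that $N$ probes have independent, identically distributed outcomes.

TLTD has a consistent version for every JI model. Fix $x$, replace expectations by sample means, and treat two matrix entries as equal when they differ by less than $N^{-1/3}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the entry errors are almost surely $O(\sqrt{\log N/N})$. All comparisons, and hence both outputs, are eventually correct.

A known margin gives explicit bounds. For finite $r\ge2$, let $\mathcal M(r,q,\gamma)$ be the class of $r$-reduced models on $m$ receivers with margin $\gamma$ and with $p(U)\ge q$ whenever $|U|\le r$.

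**Theorem 4** (Number of probes). *Let $0<\gamma\le1/2$, $q>0$ and $0<\eta<1$.*

*(i) An algorithm given $r$ and $\gamma$ recovers the tree of any model in $\mathcal M(r,q,\gamma)$ with probability at least $1-\eta$, in time $Nm^{O(r)}$, provided that*
$$N\ge\frac{3072\,r^2}{q\gamma^2}\log\frac{2m^r}{\eta}.$$

*(ii) If $m\ge4$ and $q\le2^{-r}$, any method that succeeds with probability at least $3/4$ throughout this class needs $N\ge\log m/(2^{r+4}q\gamma^2)$.*

The proof is in the Appendix. For fixed $r$ and $\eta=1/4$, the bounds agree up to a constant factor. Every AJI model belongs to some $\mathcal M(2,q,\gamma)$, whatever its degrees.

## X. CONCLUSION

For positive JI models, the compatible topologies are exactly the trees whose clades are modules, and one tilted shared transmission matrix reveals all the modules. The canonical tree is the true tree precisely for reduced models. Agreeability is a special case of the pairwise form of this criterion, and the class of [1] extends to a maximal topologically determinate class.

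We have used only the distribution of a single probe's outcome, so temporal dependence may carry further information. The optimal dependence of the number of probes on the order $r$ also remains open.

## APPENDIX

**Proof of Lemma 3.** At an $r$-flat node every nonempty set of children is an $r$-module of $\kappa_v$. Admissible sets are therefore $r$-modules by Lemma 1.

Let $C$ be nonempty and not admissible. Lemma 1(i) and the margin give the following fact.

(∗) If $C$ contains at least two but not all members of a transversal of an $r$-prime node, then $C$ has a test of order at most $r$ and defect at least $\gamma$.

Let $v$ be the lowest node with $C\subseteq R(v)$. Then $C$ meets at least two child clades of $v$.

*Case 1: $v$ is $r$-prime.* If $C$ misses some child clade, choose a transversal with two members in $C$. Otherwise choose $k\in R(v)\setminus C$, which exists since $C$ is not a clade, and complete it to a transversal using members of $C$. As $v$ has at least three children, (∗) applies in both cases.

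*Case 2: $v$ is $r$-flat.* Since $C$ is not admissible, some child clade $R(u)$ meets both $C$ and its complement. The node $u$ is internal. The graph on $R(u)$ that joins receivers below different children of $u$ is connected. Hence there are $i\in C$ and $k\notin C$ below different children of $u$. Choose also $j\in C\setminus R(u)$. By (1),
$$\frac{p(B+j)}{p(\{j\})}=\frac{p(B)}{s_v}\qquad\text{for all nonempty }B\subseteq R(u).\tag{4}$$

If $u$ is $r$-flat, the test $(\{i\},\{j\},\{k\})$ has order $2$ and defect $|\log(s_u/s_v)|\ge\gamma$.

If $u$ is $r$-prime, extend $\{i,k\}$ to a transversal of $u$. By (∗) we may assume that $i$ is its only member in $C$. Let $a$ be the child of $u$ whose clade contains $i$. The set $c(u)\setminus\{a\}$ has a test for $\kappa_u$ of order at most $r$ and defect at least $\gamma$. This test must have the form $(D_1,D_2,\{a\})$. By the triangle inequality, some $D\in\{D_1,D_2\}$ satisfies
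$$\left|\log\frac{\kappa_u(D+a)}{\kappa_u(D)}+\log s_v\right|\ge\frac\gamma2.$$
Let $B$ be the set of representatives of $D$ in the transversal. Then $B\cap C=\emptyset$, and (1) gives
$$\frac{p(B+i)}{p(\{i\})}=p(B)\,\frac{\kappa_u(D+a)}{\kappa_u(D)}.$$
Comparison with (4) shows that the test $(\{i\},\{j\},B)$ has defect at least $\gamma/2$. Its order is $|D|+1\le r$. ∎

**Proof of Theorem 4(i).** Let $\hat p$ denote empirical passage frequencies. The multiplicative Chernoff bound gives
$$\Pr\big(|\hat p(U)/p(U)-1|>\gamma/(32r)\big)\le2\exp\big(-Nq\gamma^2/(3072r^2)\big)$$
for each of the at most $m^r$ nonempty sets with $|U|\le r$. With probability at least $1-\eta$, all these sets therefore satisfy
$$|\log\hat p(U)-\log p(U)|\le\gamma/(16r).\tag{5}$$
Assume (5), and write $p(k\mid U)=p(U+k)/p(U)$.

We adapt the method of closure under splitters [9]. Consider all nonempty $A,A'$, all $W$ disjoint from $A\cup A'$, and all $k\notin A\cup A'\cup W$, subject to $|A\cup W|,|A'\cup W|\le r-1$. Estimate
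$$\delta=\big|\log p(k\mid A\cup W)-\log p(k\mid A'\cup W)\big|$$
using $\hat p$. By (5) the error is at most $\gamma/(4r)$. If the estimate exceeds $\gamma/(4r)$, record the rule "a set containing $A\cup A'$ must contain $k$". We claim that the nonempty sets obeying all recorded rules are exactly the admissible sets.

Let $C$ be admissible, with $A\cup A'\subseteq C$ and $k\notin C$. Put $A_1=A\cup(W\cap C)$, $A_1'=A'\cup(W\cap C)$ and $B=W\setminus C$. The tests $(A_1,A_1',B)$ and $(A_1,A_1',B+k)$ have order at most $r$, and so have zero defect. Hence $\delta=0$ and this comparison records no rule.

If $C$ is not admissible, take a test $(A,A',B)$ from Lemma 3. Add the elements of $B$ one at a time; there are at most $r-1$ of them. By telescoping, some step has $\delta\ge\gamma/(2(r-1))>\gamma/(2r)$. Its rule is recorded, and $C$ violates it. This proves the claim.

Now close each pair $\{i,j\}$ under the rules. Let $v$ be the lowest common ancestor of the pair. The closure is $R(v)$ if $v$ is $r$-prime. If $v$ is $r$-flat, it is the union of the two child clades containing $i$ and $j$.

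Form the graph on the distinct closures in which overlapping sets are adjacent. Closures belonging to different nodes do not overlap. Those belonging to one node $v$ form a connected component with union $R(v)$. The unions of the components are thus exactly the internal clades. There are $m^{O(r)}$ comparisons, which gives the running time. ∎

**Proof of Theorem 4(ii).** Put $t=2^rq\le1$ and $\beta=e^\gamma-1$, so that $\beta<1$ and $\beta\le2\gamma$. For each pair $K=\{a,b\}$ let
$$\mu_K=(1-t)\delta_{\mathbf 0}+t\,2^{-m}(1+\beta\sigma_a\sigma_b),$$
where $\delta_{\mathbf 0}$ is the point mass on total loss. For nonempty $U$ we have $p(U)=t2^{-|U|}(1+\beta\mathbf 1_{K\subseteq U})$, which is at least $q$ when $|U|\le r$.

The set $K$ is a module. Theorem 1 therefore gives a JI model for $\mu_K$ whose only nontrivial clade is $K$. Evaluating (1) on transversals shows that its two internal nodes are flat, with values $t$ and $t/(1+\beta)$. It thus lies in $\mathcal M(r,q,\gamma)$, and different pairs $K$ give different trees.

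Let $\mu$ be the same distribution with $\beta=0$. Convexity of relative entropy, followed by its $\chi^2$ bound, gives $D(\mu_K\|\mu)\le t\beta^2\le4t\gamma^2$. If $K$ is uniformly random, its mutual information with $N$ probes is at most $4Nt\gamma^2$. By Fano's inequality, success probability $3/4$ requires
$$4Nt\gamma^2\ge\tfrac34\log\binom m2-\log2\ge\tfrac14\log m .$$
Substituting $t=2^rq$ completes the proof. ∎
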